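# Branches of Lipschitz-like Stationary Solution Maps of Extended Trust Region Subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stationary solutions of a quadratic function on the intersection of two ellipsoids and $m$ half-spaces. The feasible set is fixed and satisfies the Slater condition, the objective is perturbed, and the active gradients may be linearly dependent. We prove that a locally Lipschitz-like stationary solution map has at most $2k-1$ local branches, where $k$ is the number of multipliers needed to express the maximum of the Lagrangian Hessian forms on the critical cone. The bound is attained for every $k$. Homothetic ellipsoids allow only one branch. For general ellipsoids, the largest number of branches over all dimensions is $3$ when $m=0$ and grows exponentially with $m$.

*2020 Mathematics Subject Classification.* 90C31, 49J53, 90C20.

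*Key words and phrases.* trust region subproblem, Lipschitz-like property, strong regularity, topological degree, extended formulation.

## 1. Introduction

Coderivative criteria decide whether a solution map is locally Lipschitz-like. They do not say how many solutions lie near the reference one. We ask how large this number can be for the extended trust region subproblem

$$(ET(Q,q))\qquad \min\ \tfrac12x^TQx+q^Tx\quad\text{subject to}\quad x\in\mathcal F:=\{x\in\mathbb R^n: g_i(x)\le0,\ i=1,\dots,m+2\}.$$

Here $g_1,g_2$ are quadratic functions with positive definite Hessians $B_1,B_2$. The other $m$ constraints, called cuts, are affine. The symmetric matrix $Q$ and the vector $q$ are the parameters. Throughout the paper, the constraints are fixed and satisfy the Slater condition. We denote the stationary solution set by $S(Q,q)$.

Lee and Yen [9] and Qui and Yen [16] used coderivatives to study the Lipschitz-like property for a ball. Tran [20] considered a ball with one cut, perturbing also the radius and the right-hand side, and assumed the linear independence constraint qualification (LICQ) in the stability analysis. The introduction of [20] recalls two further models: several cuts, and the second ellipsoid treated by Burer and Anstreicher [3]. We examine what the Lipschitz-like property still guarantees for these models when LICQ is dropped.

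Dontchev and Rockafellar [5] proved that, for canonically perturbed variational inequalities over polyhedra, the Lipschitz-like property implies local uniqueness. Ma and Sun [10] extended this by degree theory to $C^2$-cone reducible sets, which covers LICQ. They also constructed a convex semialgebraic set in $\mathbb R^3$ with a two-valued Lipschitz-like solution map. An earlier example of nonuniqueness, with a piecewise quadratic objective in the plane, is given by Klatte and Kummer [7]. For the primal-dual map under canonical perturbations, the Lipschitz-like property forces a unique multiplier [8]. Ouyang and Milzarek [15] give a second subderivative criterion for passing from metric regularity to strong metric regularity of definable prox-regular subdifferentials.

Suppose that $S$ is locally Lipschitz-like at a reference point. Let $\nu$ be the number of its branches there, and let $k$ be the number described in the abstract. Our main result is the sharp inequality

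$$\nu\le 2k-1.$$

The inequality and the examples attaining it give the following picture.

- If $B_1$ and $B_2$ are proportional, in particular for a ball with any number of cuts, then $\nu=1$.
- For two ellipsoids without cuts, $\nu\le3$, and equality occurs in $\mathbb R^3$.
- For two ellipsoids with $m$ cuts, $\nu<2\phi^{m+3}$ in every dimension, where $\phi=(1+\sqrt5)/2$. A ball, an ellipsoid arbitrarily close to it, and $2l$ cuts in $\mathbb R^{l+4}$ can give $\nu=2^{l+1}-1$.

The case $k=1$ is a statement of the same type as those of [10, 15], and we claim no priority for it. The contribution is the bound for $k\ge2$ and its attainment with quadratic data. The examples combine planar winding, as in [7], with the sawtooth approximation of a parabola [1, 21]. The idea of describing a polygon by logarithmically many inequalities is due to Ben-Tal and Nemirovski [2].

Section 2 collects the tools. Section 3 expresses $\nu$ by an Euler characteristic. Section 4 proves the upper bound, Section 5 constructs the examples, and Section 6 concludes.

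## 2. Preliminaries

We write $\mathbb B(z,s)$ for a closed ball, $N(x;C)$ for the normal cone to a convex set $C$, and $\chi$ for the Euler characteristic in singular homology. For a symmetric matrix $A$, put $A[u]:=u^TAu$. The restriction of this form to a subspace $V$ is $A|_V$. Its determinant is taken in an orthonormal basis and equals $1$ if $V=\{0\}$. Its index $\operatorname{ind}A|_V$ is the number of its negative eigenvalues. We use three elementary facts.

**(L1)** Restriction to a hyperplane lowers the index by $0$ or $1$. Hence the index is unchanged if the two determinants are nonzero and have the same sign.

**(L2)** Suppose that $V'\subset V$, that $A|_V$ is nonsingular, and that $\operatorname{ind}A|_{V'}\ge\operatorname{ind}A|_V$. Then $A$ is nonsingular, with the same index, on every subspace between $V'$ and $V$.

**(L3)** If two nonsingular forms have the same index and their difference is semidefinite, then all their convex combinations are nonsingular with that index.

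The stationary solution map is

$$S(Q,q)=\{x:0\in Qx+q+N(x;\mathcal F)\}.$$

Fix $\bar x\in S(\bar Q,\bar q)$. The map $S$ is *locally Lipschitz-like* at this point if there are $\kappa_0>0$ and neighborhoods $U$ of $\bar x$ and $O$ of $(\bar Q,\bar q)$ such that

$$S(p)\cap U\subset S(p')+\mathbb B(0,\kappa_0\|p-p'\|)\qquad\text{for all }p,p'\in O.$$

By the Mordukhovich criterion [13, Theorem 4.10], this is equivalent to $D^*S(\bar Q,\bar q,\bar x)(0)=\{0\}$. The *number of branches* $\nu$ is the least integer such that, for some neighborhoods $U$ and $O$, the set $S(p)\cap U$ has at most $\nu$ points for all $p\in O$.

By the Slater condition, stationary solutions are KKT points and their multipliers are locally bounded. The multipliers at the reference point form a polytope $\Lambda\subset\mathbb R^{m+2}_+$. Put

$$H(\lambda):=\bar Q+\lambda_1B_1+\lambda_2B_2,\qquad h(u):=\tfrac12\max_{\lambda\in\Lambda}H(\lambda)[u],$$

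$$K:=\{u:\langle\bar Q\bar x+\bar q,u\rangle=0,\ \langle\nabla g_i(\bar x),u\rangle\le0\text{ whenever }g_i(\bar x)=0\}.$$

Let $k\ge1$ be the least number of matrices $H_1,\dots,H_k\in H(\Lambda)$ such that $h=\frac12\max_jH_j[\cdot]$ on the critical cone $K$. Clearly, $k$ is at most the number of vertices of $\Lambda$.

Multiplying the objective by a positive constant, we may assume that $\|\bar Q\|<1$. For $\|Q\|<1$, define

$$\pi_Q(z):=\operatorname*{argmin}_{x\in\mathcal F}\left\{\tfrac12Q[x]+\tfrac12\|x-z\|^2\right\},\qquad\Phi_Q(z):=z-\pi_Q(z).$$

These maps are semialgebraic, Lipschitz in $z$ and continuous in $(Q,z)$. Moreover,

$$S(Q,q)=q+\Phi_Q^{-1}(-q).\tag{2.1}$$

Write $\pi:=\pi_{\bar Q}$, $\Phi:=\Phi_{\bar Q}$ and $\bar z:=\bar x-\bar q$. If $S$ is locally Lipschitz-like, then there are $\kappa\ge1$ and an open ball $Z$ around $\bar z$ such that, for $Q$ near $\bar Q$,

$$\Phi_Q(\mathbb B(z,s))\supset\mathbb B(\Phi_Q(z),s/\kappa)\quad\text{whenever }\mathbb B(z,s)\subset Z.\tag{2.2}$$

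Conversely, (2.2) for $Q=\bar Q$ makes $S(\bar Q,\cdot)$ locally Lipschitz-like. The same then holds for $S$ by the implicit mapping theorem for metric regularity [6, Section 3F].

We also need two results on continuous maps $\Theta:Z\to\mathbb R^n$, where $Z$ is an open ball in $\mathbb R^n$ or the whole space.

**Theorem 2.1** (Dinh and Pham [4]). *If $\Theta$ is semialgebraic and open, then its fibers are finite and its Jacobian determinant does not change sign.*

**Theorem 2.2** (Martio and Väisälä [11, Theorem 2.16]). *Suppose that $\Theta$ is Lipschitz and that, almost everywhere, $\det\nabla\Theta>0$ and $\|\nabla\Theta\|,\|(\nabla\Theta)^{-1}\|\le C$. Then $\Theta$ is open, and every path is at most $C$ times as long as its image.*

## 3. A formula for the number of branches

Let $\mathcal H$ be a nonempty finite set of symmetric matrices $H$ with $I+H\succ0$. Put

$$h_{\mathcal H}(u):=\tfrac12\max_{H\in\mathcal H}H[u],\qquad \Omega(\mathcal H):=\{u\in K:h_{\mathcal H}(u)<0\},\qquad\varepsilon(\mathcal H):=1-\chi(\Omega(\mathcal H)),$$

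$$\Psi_{\mathcal H}(d):=d-\operatorname*{argmin}_{u\in K}\left\{h_{\mathcal H}(u)+\tfrac12\|u-d\|^2\right\}.$$

The map $\Psi_{\mathcal H}$ is Lipschitz, semialgebraic and positively homogeneous. The optimality condition shows that $\Psi_{\mathcal H}(u+y)=y$ if and only if

$$u\in K,\qquad y\in\operatorname{conv}\{Hu:H\in\mathcal H,\ H[u]=2h_{\mathcal H}(u)\}+N(u;K).\tag{3.1}$$

Write $\Psi$ for the map associated with $\{H_1,\dots,H_k\}$. The standard formula for the directional derivative of a projection under the Slater condition (see [19] and [18, Theorems 13.14 and 13.40]) gives

$$\Phi(\bar z+d)=\Phi(\bar z)+\Psi(d)+o(\|d\|).\tag{3.2}$$

The formula for $\nu$ rests on two lemmas.

**Lemma 3.1.** *If $\Psi_{\mathcal H}$ vanishes only at the origin, then its degree there is $\varepsilon(\mathcal H)$.*

*Proof.* Let $e(d)$ be the minimum value in the definition of $\Psi_{\mathcal H}(d)$. The function $e$ is $C^1$ and positively homogeneous of degree two, and $\nabla e=\Psi_{\mathcal H}$. Since $\langle\nabla e(d),d\rangle=2e(d)$, zero is a regular value of $e$ on the unit sphere, and $\nabla e$ points into the unit ball exactly where $e<0$.

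Morse's index formula [14] says that the degree equals $1$ minus the total index of the tangential field on this inward region. The tangential field points out of the region along its boundary. Hence the Poincaré–Hopf theorem gives the classical identity

$$\deg\nabla e=1-\chi(\{e<0\}).$$

Here $C^1$ smoothness suffices, since a close $C^1$ approximation of $e$ on the sphere by a smooth function changes neither side.

It remains to compare $\{e<0\}$ with its subset $\Omega(\mathcal H)$. For $s\in[0,1]$, let $p_s(d)$ minimize $sh_{\mathcal H}(u)+\frac12\|u-d\|^2$ over $K$. If $e(d)<0$, then $p_1(d)\in\Omega(\mathcal H)$ and the segment from $d$ to $p_1(d)$ stays in $\{e<0\}$. On $\Omega(\mathcal H)$, the maps $p_s$ do not increase $h_{\mathcal H}$ and join the identity to $p_1$. Thus the two sets are homotopy equivalent. □

**Lemma 3.2.** *Suppose that $S$ is locally Lipschitz-like. Then $\Psi^{-1}(0)=\{0\}$. There is $\sigma\in\{-1,1\}$ such that $\sigma\det\nabla\Psi\ge\kappa^{-n}$ wherever $\Psi$ is $C^1$, and $\sigma\deg\Psi\ge1$.*

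*Proof.* By (3.2), the maps $d\mapsto(\Phi(\bar z+sd)-\Phi(\bar z))/s$ converge to $\Psi$ locally uniformly as $s\downarrow0$. By compactness, $\Psi$ inherits (2.2) on all of $\mathbb R^n$. So $\Psi$ is open and surjective, and $\|(\nabla\Psi)^{-1}\|\le\kappa$ wherever it is $C^1$.

Theorem 2.1 gives the sign $\sigma$ and shows that the cone $\Psi^{-1}(0)$ is finite, hence trivial. A generic value has at least one preimage, and each preimage contributes $\sigma$ to the degree. □

**Theorem 3.3.** *If $S$ is locally Lipschitz-like at $(\bar Q,\bar q,\bar x)$, then*

$$\nu=\sigma\,\varepsilon(H_1,\dots,H_k)=\bigl|1-\chi(\{u\in K:h(u)<0\})\bigr|.$$

*For every sufficiently small ball $U$ around $\bar x$ and every $Q$ near $\bar Q$, the set $S(Q,q)\cap U$ has exactly $\nu$ points for almost all $q$ near $\bar q$.*

*Proof.* By Lemma 3.2 and homogeneity, $\|\Psi(d)\|\ge c\|d\|$ for some $c>0$. Shrink $Z$. By (3.2), $\bar z$ is the only point of $\Phi^{-1}(-\bar q)$ in the closure of $Z$. Homotopy invariance gives $\deg(\Phi_Q,Z,-q)=\deg\Psi$ for $(Q,q)$ near $(\bar Q,\bar q)$.

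Fix such a $Q$. The map $\Phi_Q$ is $C^1$ outside a semialgebraic set of dimension less than $n$. By (2.2) and Theorem 2.1, its Jacobian determinant on the rest of $Z$ is nonzero and has constant sign. Thus almost every value near $-\bar q$ has exactly $|\deg\Psi|$ preimages in $Z$. No nearby value has more, because by openness the excess would persist on an open set of values.

All these preimages tend to $\bar z$ as $(Q,q)\to(\bar Q,\bar q)$. The conclusion follows from (2.1) and Lemmas 3.1 and 3.2. □

## 4. Upper bound for the number of branches

In this section, $S$ is locally Lipschitz-like at the reference point. If $K=\{0\}$, then $\nu=1$ by Theorem 3.3. Otherwise, $\Psi$ is the product of the corresponding map on $\operatorname{span}K$ and the identity on its orthogonal complement. Restricting all forms to $\operatorname{span}K$, we may assume that $K$ has nonempty interior. Put $L:=K\cap(-K)$.

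For $u\ne0$, let $r(u):=B_1[u]/B_2[u]$. Then

$$H(\lambda)[u]=\bar Q[u]+B_2[u]\,(\lambda_1r(u)+\lambda_2).$$

Thus $H_1,\dots,H_k$ correspond to the pieces of a convex piecewise affine function on the interval $r(K\setminus\{0\})$. Order them by slope, and let $r_1<\dots<r_{k-1}$ be the breakpoints. Then

$$D_j:=H_{j+1}-H_j\ \text{ is a positive multiple of }\ B_1-r_jB_2.\tag{4.1}$$

In particular, the sequence $H_1[u],\dots,H_k[u]$ is unimodal for every $u$. Put $G_j(t):=H_j+tD_j$ for $t\in[0,1]$.

Let $F$ be a face of $K$ and $V:=\operatorname{span}F$. We call $u\in F$ a *$j$-crossing point of $F$* if $D_ju\notin V^\perp$ and $D_j[\cdot]$ takes both signs on $F$ in every neighborhood of $u$. Such points arise in two ways.

**(C1)** If $D_j[\cdot]$ takes both signs on $F$, then $F$ has a $j$-crossing point. Indeed, the form has a simple zero on a segment joining points of opposite signs.

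**(C2)** Suppose that $u\in F$, $D_j[u]=0$, $D_ju\notin V^\perp$, and $\langle D_ju,\xi\rangle=0$ for some $\xi\in\operatorname{ri}F$. Then $u$ is a $j$-crossing point. To see this, expand $D_j[u+s\xi']$ for $\xi'\in V$ near $\xi$ and small $s>0$.

Finally, let $J(F)$ be the set of $j$ such that $H_j[\cdot]=2h$ on a nonempty relatively open subset of $F$. The first lemma is a version of Robinson's coherent orientation [17].

**Lemma 4.1.** *There is $c_0>0$ such that the following hold for every face $F$ of $K$ with span $V$.*

(a) *If $j\in J(F)$, then $\sigma\det H_j|_V\ge c_0$.*

(b) *If $u$ is a $j$-crossing point of $F$ and $T=V\cap(D_ju)^\perp$, then $\sigma\det G_j(t)|_T\ge c_0$ for all $t\in[0,1]$.*

*Proof.* On $\operatorname{ri}F$, the normal cone to $K$ is constant and spans $V^\perp$. Let $v$ range over its relative interior.

For (a), let $u$ range over a relatively open subset of $\operatorname{ri}F$ on which $H_j[\cdot]=2h$, and put $H=H_j$ and $T=V$. For (b), first let $u$ range over the smooth hypersurface

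$$\{u\in\operatorname{ri}F:D_j[u]=0,\ D_ju\notin V^\perp\},$$

let $0<t<1$, and put $H=G_j(t)$. On this hypersurface $r(u)=r_j$, so both $H_j$ and $H_{j+1}$ attain the maximum.

In both cases, $y=Hu+v$ and $d=u+y$ satisfy $\Psi(d)=y$ by (3.1). Their differentials are

$$\dot y=H\dot u+\eta,\qquad\dot d=(I+H)\dot u+\eta,\qquad(\dot u,\eta)\in T\times T^\perp,$$

where $\eta=\dot v$ in (a) and $\eta=\dot tD_ju+\dot v$ in (b). These linear maps are block triangular, and the second is invertible. Hence $\Psi$ is smooth near $d$ and

$$\det\nabla\Psi(d)=\frac{\det H|_T}{\det(I+H)|_T}.$$

The denominator is at least $(1-\|\bar Q\|)^n$, so Lemma 3.2 gives the bounds. Every crossing point is a limit of zeros of $D_j[\cdot]$ in $\operatorname{ri}F$. Thus (b) follows in general by continuity. □

**Lemma 4.2.** *There is an integer $\iota\ge0$ with $\sigma=(-1)^\iota$ such that the following hold.*

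(a) *Every $H_j$ is nonsingular of index $\iota$ on every subspace containing $L$.*

(b) *In Lemma 4.1(b), $G_j(t)|_T$ has index $\iota$.*

(c) *$\operatorname{ind}G_j(t)|_L\ge\iota$ for all $j<k$ and $t\in[0,1]$.*

*Proof.* (a) Let $F$ be a face with span $V$. The set $J(F)$ is an interval of integers, because $r(F\setminus\{0\})$ is an interval if $F\ne\{0\}$.

Suppose that $j,j+1\in J(F)$. Either $D_j|_V=0$, or $D_j[\cdot]$ takes both signs on $F$. In the second case, (C1) and Lemma 4.1 give a hyperplane $T$ of $V$ on which the index of $G_j(t)$ does not depend on $t$. By (L1), this index equals both $\operatorname{ind}H_j|_V$ and $\operatorname{ind}H_{j+1}|_V$. So in either case, $\operatorname{ind}H_j|_V$ has a common value $\iota(F)$ for $j\in J(F)$.

The closed sets $\{u\in F:H_j[u]=2h(u)\}$ with $j\in J(F)$ cover $F$. If $F'$ is a facet of $F$, one of them contains a nonempty relatively open subset of $F'$. Hence $J(F)\cap J(F')\ne\emptyset$. Lemma 4.1(a) and (L1) give $\iota(F)=\iota(F')$. Therefore $\iota(F)$ has the same value $\iota$ for all faces, and $\sigma=(-1)^\iota$.

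By minimality of $k$, we have $J(K)=\{1,\dots,k\}$. Thus every $H_j$ is nonsingular of index $\iota$ on the whole space. Let $j'$ be the element of $J(L)$ nearest to $j$. Unimodality gives $H_j[u]\le H_{j'}[u]$ on $L$, so $\operatorname{ind}H_j|_L\ge\iota$. Now apply (L2).

(b) The index does not depend on $t$. At $t=0$, it equals $\iota$ by (a) and (L1).

(c) If $D_j|_L$ is semidefinite, use (a) and (L3). Otherwise, use (C1) and (b) for the face $L$. □

**Lemma 4.3.** *Let $M\subset L$ be a subspace on which the matrices of $\mathcal H$ agree as linear maps and define a negative definite form. Put $M':=(HM)^\perp$ for $H\in\mathcal H$. Then*

$$\varepsilon(\mathcal H)=(-1)^{\dim M}\bigl(1-\chi(\Omega(\mathcal H)\cap M')\bigr).$$

*In particular, $\varepsilon(H_j)=\sigma$ for every $j$.*

*Proof.* We have $K=M\oplus(K\cap M')$, and $h_{\mathcal H}(a+b)=\frac12H[a]+h_{\mathcal H}(b)$ for $a\in M$ and $b\in M'$. Put $\Omega':=\Omega(\mathcal H)\cap M'$.

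Cover $\Omega(\mathcal H)$ by the relatively open sets $\Omega(\mathcal H)\cap\{a\ne0\}$ and $M+\Omega'$. They deformation retract onto $M\setminus\{0\}$ and $\Omega'$, by shrinking $b$ and $a$ respectively. Their intersection is homeomorphic to $(M\setminus\{0\})\times\Omega'$. The Mayer–Vietoris sequence gives

$$\varepsilon(\mathcal H)=\bigl(1-\chi(M\setminus\{0\})\bigr)\bigl(1-\chi(\Omega')\bigr),$$

which is the formula. For $\mathcal H=\{H_j\}$, Lemma 4.2(a) allows $\dim M=\iota$, and then $\Omega'=\emptyset$. □

The next lemma is the central step. It shows that each additional form creates at most two branches.

**Lemma 4.4.** *For $1\le j<k$, one has $\sigma\,\varepsilon(H_j,H_{j+1})\le3$.*

*Proof.* Write $D=D_j$ and $G=G_j$. Call $\xi\in K\setminus\{0\}$ a *singular direction* if

$$0\in G(t)\xi+N(\xi;K)\quad\text{for some }t\in[0,1].$$

Then $G(t)\xi$ is orthogonal to the face that contains $\xi$ in its relative interior. In particular, $G(t)$ is singular on $W_\xi:=L+\mathbb R\xi$. By Lemma 4.2(a) and (L3), we have $0<t<1$, and $D|_{W_\xi}$ is indefinite. Also $D[\xi]\ne0$, since otherwise (3.1) would give $\Psi(\xi)=0$.

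*Step 1: reduction to singular directions of both signs.* Consider the maps $\Psi_{\{G(0),G(s)\}}$ for $0\le s\le1$. By (3.1), a nonzero zero $\xi$ of one of them is a singular direction. It satisfies $D[\xi]>0$, because $D[\xi]<0$ would force $t=0$.

If no singular direction has $D[\xi]>0$, homotopy invariance and Lemma 3.1 give $\varepsilon(H_j,H_{j+1})=\varepsilon(H_j)=\sigma$, and we are done. The same argument applies with the two endpoints exchanged. We may therefore assume that there are singular directions $\xi_-,\xi_+$ with

$$D[\xi_-]<0<D[\xi_+].$$

In particular, $\iota\ge1$, since otherwise all $G(t)$ are positive definite.

*Step 2: the inertia of $D$.* We claim that

$$\operatorname{ind}D|_{W_{\xi_-}}=1,\qquad\operatorname{ind}(-D)|_{W_{\xi_+}}=1.\tag{4.2}$$

Let $\xi=\xi_-$, and let $F$ be the face with $\xi\in\operatorname{ri}F$. If the first index exceeds one, then $D$ is indefinite on $W':=W_\xi\cap(D\xi)^\perp$. Choose $u\in W'$ with $D[u]=0$ and $Du\notin W'^\perp$. After changing its sign if necessary, $u\in L+\mathbb R_+\xi\subset F$.

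By (C2), $u$ is a crossing point of $F$. The corresponding subspace $T$ contains $\xi$, so some $G(t)|_T$ is singular. This contradicts Lemma 4.1(b). The second equality is proved in the same way.

*Step 3: hyperplanes containing $L$.* Suppose that all $G(t)$ are nonsingular of index $\iota$ on a hyperplane $T\supset L$. By Lemma 4.2(c) and (L2), they are nonsingular on every subspace between $L$ and $T$. Hence $T$ contains no singular direction.

*Step 4: a common negative subspace.* Put $L_0:=L\cap\ker D$. We show that

$$\operatorname{ind}H_j|_{L_0}\ge\iota-1.\tag{4.3}$$

*Case 1: $D|_L=0$ as a quadratic form.* Suppose that $\dim D(L)\ge2$. Take $y_s\in\operatorname{int}K$ with $y_s\to\xi_-$. Choose $z_s\in L$ with $\|Dz_s\|=1$ and $\langle Dz_s,y_s\rangle=0$. By (C2), $z_s$ is a crossing point of $K$.

A subsequence of the hyperplanes $(Dz_s)^\perp$ converges to a hyperplane $T$ containing $L$ and $\xi_-$. By the uniform bound in Lemma 4.1(b) and by Lemma 4.2(b), all $G(t)|_T$ are nonsingular of index $\iota$. This contradicts Step 3. Thus $L_0$ has codimension at most one in $L$, and (L1) gives (4.3).

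*Case 2: $D|_L\ne0$.* By symmetry, assume that $D[e]<0$ for some $e\in L$. Put $R:=\{z\in L:Dz\in L^\perp\}$. We first prove that $R=L_0$.

Suppose that $z\in R$ and $Dz\ne0$. After changing the sign of $z$ if necessary, there is $y\in K$ with $\langle Dz,y\rangle>0$. For small $s>0$,

$$D[z+se]<0<D[z+sy].$$

So $z$ is a crossing point of $K$. Since $(Dz)^\perp\supset L$, Step 3 gives $\langle Dz,\xi_-\rangle\ne0$. Choose $\alpha$ so that $\xi_--\alpha e$ is $D$-orthogonal to $e$. Then $D$ is indefinite on $\operatorname{span}\{z,\xi_--\alpha e\}$, and this plane is $D$-orthogonal to $e$. Hence $\operatorname{ind}D|_{W_{\xi_-}}\ge2$, contrary to (4.2). This proves $R=L_0$.

By (4.2), $D|_L$ has at most one eigenvalue of each sign. If its rank is one, then $L_0$ is a hyperplane of $L$, and (4.3) follows. If its rank is two, choose $u\in L\setminus L_0$ with $D[u]=0$. This is a crossing point of $L$ with $T=L_0+\mathbb Ru$. Lemma 4.2(b) and (L1) again give (4.3).

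*Step 5: counting components.* By (4.3), Lemma 4.3 applies to $\{H_j,H_{j+1}\}$ with a subspace $M\subset L_0$ of dimension $\iota-1$. On $M'$, both forms are nonsingular of index one. The set where such a form is negative consists of two disjoint open convex cones. Therefore $\Omega':=\Omega(H_j,H_{j+1})\cap M'$ has at most four components, all convex. Lemma 4.3 gives

$$\sigma\,\varepsilon(H_j,H_{j+1})=\chi(\Omega')-1\le3.\qquad\square$$

We can now prove the main result of this section.

**Theorem 4.5.** *Let the constraints of $(ET(Q,q))$ satisfy the Slater condition. If $S$ is locally Lipschitz-like at $(\bar Q,\bar q,\bar x)$, then $\nu\le2k-1$.*

*Proof.* The relatively open sets $\Omega(H_1,\dots,H_j)$ and $\Omega(H_j,H_{j+1})$ have intersection $\Omega(H_1,\dots,H_{j+1})$. Their union is $\Omega(H_j)$. Indeed, if $H_j[u]<0\le H_{j+1}[u]$, then $r(u)>r_j$, and (4.1) gives $H_i[u]\le H_j[u]<0$ for $i\le j$.

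The Mayer–Vietoris sequence yields

$$\varepsilon(H_1,\dots,H_{j+1})=\varepsilon(H_1,\dots,H_j)+\varepsilon(H_j,H_{j+1})-\varepsilon(H_j).$$

By Lemmas 4.3 and 4.4, $\sigma\varepsilon(H_1,\dots,H_j)$ equals $1$ for $j=1$ and increases by at most $2$ at each step. Theorem 3.3 completes the proof. □

**Corollary 4.6.** *Under the assumptions of Theorem 4.5, the following hold.*

(a) *If $B_1$ and $B_2$ are proportional, then $S$ has a single-valued Lipschitz localization.*

(b) *If $m=0$, then $\nu\le3$.*

(c) *In all cases, $\nu<2\phi^{m+3}$.*

*Proof.* (a) If $B_2=\alpha B_1$, a multiplier maximizing $\lambda_1+\alpha\lambda_2$ attains the maximum defining $h$ for every $u$. So $k=\nu=1$.

(b) The polytope $\Lambda$ is defined by two inequalities in an affine space, so it has at most two vertices.

(c) Let $d=\dim\Lambda$. We may assume $d\ge1$. Since $\Lambda$ has at most $m+2$ facets, the upper bound theorem [12] gives

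$$k\le\binom{m+2-\lceil d/2\rceil}{\lfloor d/2\rfloor}+\binom{m+1-\lfloor d/2\rfloor}{\lceil d/2\rceil-1}\le\phi^{m+2}+\phi^{m+1}=\phi^{m+3}.$$

Here we used that $\sum_i\binom{s-i}{i}$ is a Fibonacci number not exceeding $\phi^s$. □

## 5. Lipschitzian stability with many branches

To attain the bound, we must verify the Lipschitz-like property for the problem itself, not only for its second-order model. The following test does this. Its hypotheses are unchanged when the objective is multiplied by a positive constant, so the examples need not be normalized.

**Lemma 5.1.** *Suppose that $N(\bar x;\mathcal F)$ has empty interior. Let finitely many disjoint smooth semialgebraic manifolds $\mathcal M_i\subset\mathcal F$ be given, each with a constant set of active constraints.*

*Assume the following for every sequence of KKT triples $(q_s,x_s,\lambda_s)\to(\bar q,\bar x,\bar\lambda)$ with $Q=\bar Q$ and $x_s\ne\bar x$. Along a subsequence, $x_s$ lies in one $\mathcal M_i$ and $\det H(\lambda_s)|_{T_s}$ has a negative limit, where $T_s$ is the tangent space of $\mathcal M_i$ at $x_s$.*

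*Then $S$ is locally Lipschitz-like at $(\bar Q,\bar q,\bar x)$.*

*Proof.* The multipliers are locally bounded. Hence there is $c>0$ such that, for all KKT triples with $(q,x)$ near $(\bar q,\bar x)$ and $x\ne\bar x$, the point $x$ lies in some $\mathcal M_i$ and $\det H(\lambda)|_T\le-c$, where $T$ is the tangent space.

A small ball $Z$ around $\bar z$ is therefore covered by the semialgebraic sets $\pi^{-1}(\mathcal M_i)$ and $\pi^{-1}(\bar x)$. The last set is a translate of $N(\bar x;\mathcal F)$. So almost every $z\in Z$ is interior to some $\pi^{-1}(\mathcal M_i)$.

Near such a $z$, the minimization defining $\pi$ can be restricted to $\mathcal M_i$. The active constraints vanish on $\mathcal M_i$, so the Hessian of the restricted objective at $\pi(z)$ is $(I+H(\lambda))|_T\succ0$. By the implicit function theorem, $\nabla\pi(z)$ is the inverse of this form on $T$ and is zero on $T^\perp$. Thus

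$$\det\nabla\Phi(z)=\frac{\det H(\lambda)|_T}{\det(I+H(\lambda))|_T}$$

is negative and bounded away from zero. Since $\Phi$ is Lipschitz, Theorem 2.2 applies to $\Phi$ followed by a reflection, with some constant $C$.

Let $\mathbb B(z,s)\subset Z$ and $\|y-\Phi(z)\|<s/(2C)$. A minimizer $z^*$ of

$$\|\Phi(\cdot)-y\|+\|\cdot-z\|/(2C)$$

over $\mathbb B(z,s)$ is an interior point. Suppose that $\Phi(z^*)\ne y$. Openness and the curve selection lemma give an arc from $z^*$ whose image moves monotonically along the segment towards $y$. When the first term decreases by $a>0$ along this arc, the second increases by at most $a/2$. This contradicts minimality. Hence (2.2) holds for $Q=\bar Q$ with $\kappa=2C$. □

Fix $k\ge1$ and put

$$\rho:=\frac1{16k^2},\qquad t_j:=4j\rho,\qquad\mu_j:=(4j-2)\rho,\qquad a_j:=\rho^2-\mu_j^2,\qquad b_j:=2\mu_j.$$

For $1\le j\le k$, we have

$$\mu_j^2<\rho,\qquad-\rho<a_j<0,\qquad0<b_j<\tfrac12,\qquad0<t_j\le\tfrac14.\tag{5.1}$$

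Let $\ell_j(\tau,\omega):=a_j\tau+b_j\omega$ and $\ell:=\max_{1\le j\le k}\ell_j$. Since

$$\ell_j(1,\omega)=\rho^2+\omega^2-(\omega-\mu_j)^2,\tag{5.2}$$

the function $\ell(1,\cdot)$ has breakpoints $t_1,\dots,t_{k-1}$. It interpolates $\omega^2-3\rho^2$ at $t_0,\dots,t_k$.

A *lift of $\ell$* consists of a linear function $c$ and finitely many homogeneous cuts in the variables $y=(\tau,\omega,w)\in\mathbb R^2\times\mathbb R^l$. For every fixed $(\tau,\omega)$, we require that the cuts can be satisfied strictly, and that $c$ has a unique minimizer $w(\tau,\omega)$ subject to them, with value $\ell(\tau,\omega)$.

**Lemma 5.2.** *There is a lift with $l=1$ and $k$ cuts. If $k=2^l$ with $l\ge1$, there is a lift with $w\in\mathbb R^l$ and $2l$ cuts.*

*Proof.* For the first assertion, take $c=w$ and the cuts $\ell_j(\tau,\omega)\le w$.

For the second, put $w_0:=\omega/t_k$ and take

$$w_i\le2w_{i-1},\qquad w_i\le2(\tau-w_{i-1})\qquad(i=1,\dots,l),$$

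$$c(y):=t_k^2\Bigl(w_0-\sum_{i=1}^l4^{-i}w_i\Bigr)-3\rho^2\tau.$$

The cuts can be satisfied strictly by choosing $w_1,\dots,w_l$ in turn.

Define $w_0^*=w_0$ and $w_i^*=2\min\{w_{i-1}^*,\tau-w_{i-1}^*\}$. For a feasible $w$, put $e_i:=2\min\{w_{i-1},\tau-w_{i-1}\}-w_i\ge0$. Induction gives $|w_i-w_i^*|\le\sum_{s\le i}2^{i-s}e_s$, and hence $w_i-w_i^*\le\sum_{s<i}2^{i-s}e_s-e_i$. Therefore

$$\sum_{i=1}^l4^{-i}(w_i-w_i^*)\le-\sum_{s=1}^l2^{-l-s}e_s.$$

So $w^*$ is the unique minimizer.

For $\tau=1$ and $0\le w_0\le1$, the linear interpolants of $w_0^2$ with mesh sizes $2^{1-i}$ and $2^{-i}$ differ by $4^{-i}w_i^*$, as one checks at the nodes (see [21]). Thus the minimum value equals $\ell_j$ for $\tau>0$ and $t_{j-1}\le\omega/\tau\le t_j$. On $\mathbb R^2$, the minimum value is convex and has at most $2^l$ linear pieces, one for each choice of the minima defining $w^*$. We have found $2^l$ distinct pieces, so it equals $\ell$ everywhere. □

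Given a lift and $0<\delta\le1$, write $x=(u,y)\in\mathbb R^2\times\mathbb R^{l+2}$ and consider the problem

$$\begin{aligned}\min\quad&c(y)-u_2^2-\tfrac2\delta\,g_1(x)\\ \text{subject to}\quad&g_1(x):=\|x\|^2-\tau\le0,\\&g_2(x):=g_1(x)+\delta(u_1u_2-\omega)\le0,\\&y\text{ satisfies the cuts of the lift.}\end{aligned}\tag{5.3}$$

The first constraint defines a ball. The second defines an ellipsoid that tends to this ball as $\delta\downarrow0$. Let $(\bar Q,\bar q)$ be the data of the objective.

**Theorem 5.3.** *Problem (5.3) satisfies the Slater condition, and $\bar x=0$ is stationary. The map $S$ is locally Lipschitz-like at $(\bar Q,\bar q,0)$ and has exactly $2k-1$ branches there. Equality holds in Theorem 4.5.*

*Proof.* Choose $y$ that satisfies the cuts strictly and has $(\tau,\omega)=(1,0)$. Then $(0,sy)$ is a Slater point for small $s>0$.

*Step 1: the multipliers.* Put $a:=\lambda_1+\lambda_2-2/\delta$ and $b:=\delta\lambda_2$. Apart from the cuts, the Lagrangian is

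$$c(y)-a\tau-b\omega+a\|x\|^2+bu_1u_2-u_2^2.\tag{5.4}$$

By Farkas' lemma, suitable multipliers for the cuts at the origin exist if and only if $c(y)\ge a\tau+b\omega$ on the cone defined by the cuts. This means that $(a,b)$ belongs to

$$\Gamma:=\operatorname{conv}\{(a_j,b_j):1\le j\le k\}.$$

By (5.1), every point of $\Gamma$ gives $\lambda_1,\lambda_2>0$. Hence the origin is stationary, and critical directions satisfy $\tau=\omega=c(y)=0$. Uniqueness in the lift then gives $w=0$. Therefore

$$K=\mathbb R^2\times\{0\},\qquad h(u,0)=\max_jh_j(u),\qquad h_j(u):=a_j\|u\|^2+b_ju_1u_2-u_2^2.$$

The cone $N(0;\mathcal F)$ is orthogonal to $K$, so it has empty interior.

*Step 2: the manifolds.* On the convex cone $\{\ell=\ell_j\}$, sums and positive multiples of minimizers are minimizers. By uniqueness, $w(\cdot)$ agrees there with a linear map $w^j$. By the implicit function theorem, the equations

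$$\tau=\|x\|^2,\qquad\omega=u_1u_2,\qquad w=w^j(\tau,\omega)$$

define near the origin an analytic surface $y=y^j(u)$ with $y^j(u)=O(\|u\|^2)$.

Let $\mathcal M_j$ be the part of this surface where $\tau>0$ and $\ell_j$ alone attains the maximum $\ell$. For $j<k$, let $\mathcal M_j'$ be the part where $\tau>0$ and $\omega=t_j\tau$. The last equation reads

$$u_1u_2-t_j\|u\|^2-t_j\|y^j(u)\|^2=0.$$

Its quadratic part is nonsingular and indefinite. By the Morse lemma, $\mathcal M_j'$ consists near the origin of four smooth arcs. Their unit tangents tend to vectors $(e,0)$ with $\|e\|=1$ and $e_1e_2=t_j$.

All these manifolds are feasible and pairwise disjoint. On each of them, a cut is a nonpositive linear function of $(\tau,\omega)$ on an open sector or ray. So it is active either everywhere or nowhere.

*Step 3: the Lipschitz-like property.* Take a sequence as in Lemma 5.1, and let $(\bar a,\bar b)\in\Gamma$ correspond to $\bar\lambda$. For large $s$, every constraint with $\bar\lambda_i>0$ is active at $x_s$. Thus $g_1(x_s)=g_2(x_s)=0$, and the stationarity equation at the origin gives

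$$c(y_s)=\bar a\tau_s+\bar b\omega_s\le\ell(\tau_s,\omega_s)\le c(y_s).$$

Hence $y_s$ is the minimizer in the lift, and $(\bar a,\bar b)$ maximizes $a\tau_s+b\omega_s$ over $\Gamma$. Also $\tau_s=\|x_s\|^2>0$. After passing to a subsequence, one of two cases occurs.

*Case 1: $x_s\in\mathcal M_j$ for all $s$.* Then $(\bar a,\bar b)=(a_j,b_j)$ and $T_s\to\mathbb R^2\times\{0\}$. By (5.4) and (5.1),

$$\det H(\lambda_s)|_{T_s}\to4a_j(a_j-1)-b_j^2=4(a_j^2-\rho^2)<0.$$

*Case 2: $x_s\in\mathcal M_j'$ for all $s$.* Then $\bar a+\bar bt_j=\ell(1,t_j)=t_j^2-3\rho^2$. We may assume that $T_s\to\mathbb R(e,0)$, with $e$ as in Step 2. Since $t_j^2=e_1^2e_2^2\le e_2^2$,

$$\det H(\lambda_s)|_{T_s}\to2(t_j^2-3\rho^2-e_2^2)\le-6\rho^2<0.$$

By Lemma 5.1, $S$ is locally Lipschitz-like.

*Step 4: the number of branches.* We have $h_j(0,1)<0$ and

$$h_j(1,s)=\rho^2-(s-\mu_j)^2+a_js^2.$$

By (5.1), this concave function is positive at $\mu_j$ and negative for $|s-\mu_j|>\rho$. The numbers $\mu_j$ are spaced $4\rho$ apart. So the sets $\{h_j\ge0\}$ are $k$ double sectors that meet only at the origin. Their complement in the plane consists of $2k$ open sectors, and Theorem 3.3 gives $\nu=2k-1$.

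Each $h_j$ is the unique maximum on a nonempty open set, so exactly $k$ forms are needed to express $h$ on $K$. □

**Example 5.4.** Three branches occur without cuts. In $\mathbb R^3$, minimize $x_3-\frac74(x_1^2+x_2^2)$ subject to

$$g_1=2x_1^2+x_2^2+x_3^2-x_3\le0,\qquad g_2=x_1^2+2x_2^2+x_3^2-x_3\le0.$$

The point $(0,0,\frac12)$ is a Slater point. The origin is stationary, with $\Lambda=\{\lambda\ge0:\lambda_1+\lambda_2=1\}$, and its normal cone is a ray.

For $q$ near $\bar q$, nonzero stationary solutions near the origin lie on $\{g_1=0>g_2\}$, on $\{g_2=0>g_1\}$, or on the four arcs where $g_1=g_2=0$ and $x_1=\pm x_2\ne0$. The limiting determinant in Lemma 5.1 is $\frac12\cdot(-\frac32)$ on the two surfaces and $-\frac12$ on the arcs. Thus $S$ is locally Lipschitz-like.

On $K=\mathbb R^2\times\{0\}$, the function $h(u)=\max\{u_1^2,u_2^2\}-\frac34(u_1^2+u_2^2)$ is negative on exactly four sectors. Hence $\nu=3$.

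Combining these constructions with Corollary 4.6 gives the order of growth. For odd $m$, we add one inactive cut.

**Corollary 5.5.** *Let $\beta(m)$ be the largest number of branches of a locally Lipschitz-like map $S$, over all dimensions and all problems $(ET(Q,q))$ with $m$ cuts that satisfy the Slater condition. Then $\beta(0)=3$ and*

$$2^{\lfloor m/2\rfloor+1}-1\le\beta(m)<2\phi^{m+3}.$$

*For every $m\ge1$, exactly $2m-1$ branches can already occur in $\mathbb R^5$.*

## 6. Conclusions

For a fixed ball with cuts satisfying the Slater condition, the coderivative criterion certifies local uniqueness even when LICQ fails. A second ellipsoid, however close to the ball, destroys this conclusion. Theorems 4.5 and 5.3 give the sharp replacement $\nu\le2k-1$, and Corollary 5.5 shows that the number of branches can be exponential in the number of cuts.

The examples concern perturbations of $(Q,q)$ only. We do not claim that they are Lipschitz-like when the constraints move. Their reference points are not local minimizers. This is unavoidable, since at a local minimizer $h\ge0$ on $K$ and Theorem 3.3 gives $\nu=1$. We have not determined the exponential growth rate of $\beta(m)$ between $\sqrt2$ and $\phi$, or a bound of the same kind for three or more ellipsoids.
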